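\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Partial Shotgun Assembly of the Non-Uniform Labeled Lattice\\ and Rigidity Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much of a randomly colored lattice can be reconstructed from its $k$-deck, the multiset of its subgrids of length $k$. The lattice has dimension $d\ge2$ and length $n$, and its colors are i.i.d.\ from a fixed non-uniform distribution $\pi$ on a finite set. Gaudio, Guan, and Jin (2026) showed that the deck has negligible entropy when $k^dH(\pi)\le(1-\epsilon)\log n^d$. We analyze the critical window $k^dH(\pi)=\log n^d+O(k^{d/2})$ through a rigidity percolation model on the excursion set of a Gaussian field. For every $d\ge2$, we find the limiting entropy of the deck. For $d=2$, we find the largest fraction of vertices that can be colored correctly, at all but countably many points of the window, and we give a polynomial-time algorithm that comes arbitrarily close to it. In the plane, doing better than a constant guess has a sharp threshold at
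\[
k=\sqrt{\frac{2\log n}{H(\pi)}}+t_c\,\frac{\sqrt{V(\pi)}}{2H(\pi)}+o(1),
\]
where $V(\pi)$ is the varentropy of $\pi$ and $t_c\le0$ is a universal constant, the critical level of the percolation model. Unlike in the uniform case, the transition is not all-or-nothing.
\end{abstract}

\section{Introduction}

Shotgun assembly is the task of piecing a large structure together from small fragments whose positions have been lost. The name comes from DNA sequencing, where the fragments are short reads of a genome. In two dimensions, the task is to assemble a picture from its overlapping patches.

Mossel and Ross \cite{MR} formalized this as the labeled lattice model. Each vertex $v\in\{0,\dots,n-1\}^d$ receives an independent color $\sigma_v$ from a distribution $\pi$ on $[r]$. A \emph{$k$-card} is the coloring of a subgrid of length $k$, seen with its orientation but without its position. The \emph{$k$-deck} $D$ is the multiset of all $(n-k+1)^d$ cards. The lattice is \emph{identifiable} if its deck determines it.

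For $d=1$, the threshold for identifiability goes back to Dyer, Frieze, and Suen \cite{DFS}. For $d\ge2$ and uniform $\pi$, Ding and Liu \cite{DL} located it at $k^d\sim\log n^d/\log r$. Narayanan and Yap \cite{NY} and Demidovich, Panichkin, and Zhukovskii \cite{DPZ} sharpened this to two-point concentration. In the uniform case, the deck therefore passes from having negligible entropy to determining every vertex, with at most one value of $k$ in between.

For non-uniform $\pi$, Mossel and Ross \cite{MR} and Raymond, Bland, and McGoff \cite{RBM} bounded the threshold up to constant factors in terms of the collision probability $\sum_i\pi_i^2$. Gaudio, Guan, and Jin \cite{GGJ} recently brought in the Shannon entropy $H(\pi)$. They proved non-identifiability when $k^dH(\pi)\le(1-\epsilon)\log n^d$ by encoding the deck in $o(n^d)$ bits, and they observed that a typical card is unique when $k^dH(\pi)\ge(1+\epsilon)\log n^d$. They asked what happens beyond this entropy bound, whether the deck has a better encoding, and which algorithm should be used for reconstruction.

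We determine what happens at the entropy bound. When $\pi$ is not uniform, the probability of a card is itself random, and its logarithm fluctuates on the scale $k^{d/2}$. Near the entropy bound, regions of rare cards and regions of common cards therefore exist side by side. The common cards reveal almost nothing. The rare cards form islands, and a family of islands can be fitted together when their overlaps are large enough in total.

Our main contribution is to make this picture exact in the window $k^dH(\pi)=\log n^d+O(k^{d/2})$. For every $d\ge2$, we find the asymptotically optimal encoding of the deck and bound what the deck reveals about single vertices. For $d=2$, we match this bound with a polynomial-time algorithm. This gives the optimal accuracy of reconstruction, except possibly at countably many points of the window, and the threshold for partial recovery to within $o(1)$ in $k$. Our results concern the fraction of the lattice that can be recovered; we do not locate the threshold for identifiability.

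\subsection{Related Work}

\paragraph{Sequences and jigsaws}
Motahari, Bresler, and Tse \cite{MBT} developed the information theory of shotgun assembly for $d=1$. The principle that an unplaced fragment is worth its length minus the cost of its address appears in the torn-paper channel of Shomorony and Vahid \cite{SV}. Gaussian corrections governed by the varentropy go back to Strassen \cite{Str}. Listing all assemblies of a bounded window and applying the first moment method is a standard approach to random jigsaw puzzles; see Nenadov, Pfister, and Steger \cite{NPS}.

\paragraph{Rigidity}
Our entropy formula is a minimum over partitions, of the kind known as a Dilworth truncation. Lov\'asz and Yemini \cite{LY} gave a formula of the same type for the rigidity of planar frameworks, which is the reason for our terminology. Holroyd \cite{Hol} studied percolation of framework rigidity on lattices.

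\paragraph{Gaussian percolation}
Sharp phase transitions for the connected components of smooth Gaussian fields were proved by Muirhead and Vanneuville \cite{MV} and Severo \cite{Sev}, among others. These results do not apply here, since our field is rough and rigidity is not witnessed by paths. We use the crossing theorem of K\"ohler-Schindler and Tassion \cite{KT} and an influence inequality of Keller \cite{Kel}. We transfer the latter to Gaussian space as Keller, Mossel, and Sen \cite{KMS} did, and we apply it on a torus following Bollob\'as and Riordan \cite{BR}.

\paragraph{}
Section \ref{sec:main} states the results. Sections \ref{sec:entropy} and \ref{sec:converse} prove the entropy formula and the impossibility result for $d\ge2$. Section \ref{sec:perc} studies the percolation model in the plane, and Section \ref{sec:alg} gives the algorithm. Section \ref{sec:disc} discusses the threshold, and Section \ref{sec:concl} lists open questions.

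\section{Main Results}
\label{sec:main}

Throughout, $\pi$ is fixed and not uniform, and all $\pi_i$ are positive. Write $N=n^d$, $\pi_{\max}=\max_i\pi_i$ and $V(\pi)=\mathrm{Var}(\log\pi_{\sigma_v})>0$. We let $n\to\infty$ along a sequence for which
\begin{equation}
\label{eq:window}
t_n:=\frac{k^dH(\pi)-\log N}{\sqrt{k^dV(\pi)}}\longrightarrow t\in\R .
\end{equation}
For $d=2$, this says that $k=k_*+t\sqrt{V(\pi)}/(2H(\pi))+o(1)$, where $k_*=\sqrt{2\log n/H(\pi)}$.

The limiting model does not depend on $\pi$. Let $W$ be white noise on $\R^d$ and let $Q=[0,1]^d$. Define the continuous Gaussian field $Z$ and its excursion set $E_t$ by
\[
Z(x)=W(x+Q),\qquad E_t=\{x\in\R^d: Z(x)>-t\}.
\]
A \emph{figure} is a nonempty finite union of closed dyadic cubes. The \emph{footprint} of a figure $A$ is $A+Q$, and its \emph{cost} is
\[
f(A)=|A+Q|-1,
\]
where $|\cdot|$ is volume. A \emph{splitting} of $A$ is a partition of $A$ into figures $A_1,\dots,A_m$, that is, a grouping of its connected components. Put
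\[
\Phi(A)=\min_{\text{splittings}}\ \sum_i f(A_i),
\]
and call $A$ \emph{rigid} if $\Phi(A)=f(A)$. For a bounded set $U$, let $\Phi(U)$ be the supremum of $\Phi(A)$ over figures $A\subset U$, or $0$ if there are none. Finally, define
\begin{align*}
\theta(t)&=\P\big(0\in A+Q\text{ for rigid figures }A\subset E_t\text{ of arbitrarily large diameter}\big),\\
t_c&=\inf\{t:\theta(t)>0\}.
\end{align*}
Since $\theta$ is nondecreasing, it has at most countably many discontinuities.

Let $\Acc_n$ be the largest expected fraction of vertices that an estimator can color correctly from the deck. A constant guess achieves $\pi_{\max}$.

\begin{theorem}
\label{thm:acc}
Let $d=2$ and assume \eqref{eq:window}. If $\theta$ is continuous at $t$, then
\[
\Acc_n\longrightarrow\theta(t)+(1-\theta(t))\,\pi_{\max}.
\]
For every fixed $\epsilon>0$, an algorithm running in time polynomial in $n$ comes within $\epsilon$ of this limit.
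\end{theorem}

\begin{theorem}
\label{thm:threshold}
Let $d=2$. Then $-\infty<t_c\le0$, and $\theta(t)\to1$ as $t\to\infty$. Under \eqref{eq:window}, if $t<t_c$ then $\Acc_n\to\pi_{\max}$, while if $t>t_c$ then
\[
\pi_{\max}<\liminf\Acc_n\le\limsup\Acc_n<1 .
\]
\end{theorem}

The next two results hold in all dimensions $d\ge2$.

\begin{theorem}
\label{thm:entropy}
Let $d\ge2$ and assume \eqref{eq:window}. Then
\[
\frac{H(D)}{NH(\pi)}\longrightarrow\phi(t):=\lim_{L\to\infty}L^{-d}\,\E\,\Phi\big(E_t\cap[0,L]^d\big).
\]
The function $\phi$ is continuous, takes values in $(0,1)$, and tends to $0$ at $-\infty$ and to $1$ at $+\infty$.
\end{theorem}

\begin{theorem}
\label{thm:converse}
Let $d\ge2$ and assume \eqref{eq:window}. For every $t'>t$,
\[
\limsup\frac1N\sum_vI(\sigma_v;D)\le\theta(t')H(\pi).
\]
\end{theorem}

\begin{remark}
The algorithm and the exponent in its running time depend on $\pi$, $t$ and $\epsilon$. The window can contain many values of $k$: for $d=2$ and $\pi=(0.99,0.01)$, one unit of $t$ corresponds to about four of them.
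\end{remark}

To see where the model comes from, measure length in units of $k$ and information in units of $\log N$. Then $E_t$ is the set of positions whose cards have probability less than $1/N$. A group $A$ of such cards can be stored by writing down the colors on its footprint, which takes $|A+Q|$ units. One unit is saved because the deck does not say where the group lies. The best encoding splits the rare cards into groups as cheaply as possible, and the groups that cannot be split profitably are the ones that can be assembled. A rigid figure need not be connected. For example, three connected figures whose footprints meet pairwise in disjoint regions of volume $0.8$ form a rigid figure, although no two of them do.

\section{Proof of the Entropy Formula for $d\ge2$}
\label{sec:entropy}

\subsection{Preliminaries}

Distances and diameters are taken in the sup norm. The \emph{overlap} of sets $F_1,\dots,F_m\subset\R^d$ is
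\[
\ov(F_1,\dots,F_m)=\sum_i|F_i|-\Big|\bigcup_iF_i\Big|=\int\Big(\sum_i\mathbf 1_{F_i}-1\Big)_+ .
\]
It increases with each $F_i$. Merging figures $A_1,\dots,A_m$ into one lowers their total cost by
\begin{equation}
\label{eq:merge}
\ov(A_1+Q,\dots,A_m+Q)-(m-1).
\end{equation}

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] If figures $A_1,\dots,A_m$ cover a figure $A$, then $\Phi(A)\le\sum_if(A_i)$. Hence $\Phi$ is monotone and subadditive on figures.
\item[(b)] Connected figures are rigid, and so are the parts of an optimal splitting. A rigid figure has a connected footprint.
\item[(c)] If a figure contains a rigid figure $A$, then merging the parts that meet $A$ does not increase the cost of any of its splittings.
\item[(d)] If $A$ and $A'$ are rigid and $\ov(A+Q,A'+Q)\ge1$, then $A\cup A'$ is rigid. This applies whenever $A$ meets $A'$.
\end{enumerate}
\end{lemma}
\begin{proof}
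The footprints of two intersecting figures share a unit cube, so merging the figures does not increase the cost. For (a), merge until the $A_i$ are disjoint and then intersect them with $A$. The first two claims of (b) follow from the definition. If the footprint is disconnected, there is a splitting into two parts with no overlap, and it lowers the cost by $1$. For (c), the traces on $A$ of the $m$ parts that meet it form a splitting of $A$, so their footprints already have overlap at least $m-1$. For (d), take any splitting, apply (c) to $A$ and to $A'$, and merge the at most two parts that remain.
\end{proof}

Let $a_L(u)=\E\,\Phi(E_u\cap[0,L]^d)\le(L+1)^d$. By the Cameron--Martin theorem, the laws of the fields $Z+u$ on a bounded set are mutually absolutely continuous and depend continuously on $u$ in total variation. Thus $a_L$ is continuous. It also follows that the maximum and minimum of $Z$ over a cube have no atoms and have full support.

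\begin{proposition}
\label{prop:two}
Assume \eqref{eq:window}. The following two properties hold for every integer $L\ge1$.
\begin{enumerate}
\item $\limsup H(D)/(NH(\pi))\le L^{-d}a_L(u)$ for every $u>t$.
\item $\liminf H(D)/(NH(\pi))\ge(L+1)^{-d}a_L(u)$ for every $u<t$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
By continuity we may put $u=t$ in both bounds, and they then differ by $O(1/L)$. Every $t$ arises from some sequence in \eqref{eq:window}. So $L^{-d}a_L$ converges uniformly to a continuous function $\phi$, and $H(D)/(NH(\pi))\to\phi(t)$. The Brunn--Minkowski inequality gives $f(A)\ge|A|$, so $|A|\le\Phi(A)\le|A+Q|$. Therefore $\P(0\in E_t)\le\phi(t)\le\P(0\in E_t+Q)$, which gives the remaining claims.
\end{proof}

To prove the proposition, we need notation for the discrete model. Fix integers $L,\nu\ge1$. A \emph{window} is a translate of $\Lambda=\{0,\dots,(L+1)k-1\}^d$, and a \emph{pattern} is a coloring $\omega$ of $\Lambda$. Let $Q_k=\{0,\dots,k-1\}^d$, so that the card at position $x$ occupies $x+Q_k$. Define the \emph{surprisal} of $F\subset\Lambda$, and its rescaled version, by
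\[
\iota(F)=\sum_{v\in F}\log\frac1{\pi_{\omega_v}},\qquad
Z_\omega(x)=\frac{\iota(\lfloor kx\rfloor+Q_k)-k^dH(\pi)}{\sqrt{k^dV(\pi)}} .
\]
Let $E_u(\omega)=\{x\in[0,L]^d:Z_\omega(x)>-u\}$. For a random pattern, $Z_\omega$ converges in law to $Z$ in the uniform topology, by the multiparameter Donsker theorem \cite{Wic}. Hence, for finitely many fixed cubes $T$ and levels $u$, the events $\{T\subset E_u(\omega)\}$ and $\{T\text{ meets }E_u(\omega)\}$ converge jointly in law to the same events for $E_u$.

Let $s=\lfloor k^{1/10}\rfloor$. The \emph{class} of a vertex $v$ is $v_1+\dots+v_d$ modulo $\nu$. A \emph{segment} is a run of $s$ consecutive vertices parallel to an axis. A pattern is \emph{typical} if it satisfies the following conditions.
\begin{enumerate}
\item[(T1)] For every color $i$, every cube of side $s$ in $\Lambda$ has $(1\pm s^{-1/2})\pi_is^d/\nu$ vertices of color $i$ in each class.
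\item[(T2)] If $I$ and $I+\tau$ are distinct segments in $\Lambda$, then each class has a vertex $v\in I$ with $\omega_v\ne\omega_{v+\tau}$.
\end{enumerate}
There are polynomially many requirements in $k$, and each fails with probability $e^{-\Omega(s)}$. For (T1) this is Hoeffding's inequality, and for (T2) it holds because the pairs $\{v,v+\tau\}$ form a forest. So a random pattern is typical with high probability.

Let $Q_k^\circ$ be $Q_k$ with its $2^d$ corner cubes of side $s$ removed. For a set $P$ of card positions, write $\overline P=P+Q_k^\circ$. Uniformly in $P$ and in typical $\omega$,
\begin{equation}
\label{eq:vol}
\iota(\overline P)\ \text{ and }\ \iota(P+Q_k)\ \text{ both equal }\ \big(|P/k+Q|+o(1)\big)\log N,
\end{equation}
and each class contributes a fraction $1/\nu+o(1)$ of this. Indeed, a line parallel to an axis meets a bounded union of cubes of side at least $1/2$ in boundedly many intervals. Changing the side of the cubes by $O(s/k)$ thus changes the volume of the union by $O(s/k)$. So both sets lie between two unions of disjoint cubes of side $s$ with volume $k^d(|P/k+Q|+o(1))$, and (T1) applies.

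\subsection{Proof of Property 1}

We give an encoding of the deck. Fix $u'\in(t,u)$ and cut $[0,L]^d$ into dyadic cubes of side $\zeta$. Cut the card positions of the lattice into blocks of side $Lk$, so that the cards of each block lie in one window. We record which windows are typical. We write down all colors in atypical windows and within distance $O(k)$ of the boundary. This has expected length $o(N)$.

For a typical window with pattern $\omega$, let $A(\omega)$ be the union of the dyadic cubes that meet $E_{u'}(\omega)$. We record $A(\omega)$ and an optimal splitting of it, using $O(1)$ bits per window. Suppose that a figure $A$ occurs $M_A=O(N/k^d)$ times as a part. We record the \emph{multiset} of the $M_A$ colorings of $(kA\cap\Z^d)+Q_k$ in these windows. By \eqref{eq:vol}, they come from a fixed list of at most $N^{f(A)+1+o(1)}$ colorings. A list of length $T$ has at most $(e(T+M)/M)^M$ multisets of size $M$, so this step has length at most
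\[
M_A\big(f(A)+o(1)\big)\log N+M_A\log(N/M_A)=M_Af(A)\log N+o(N).
\]

Every card not yet accounted for has $Z_\omega\le-u'$, so its probability is at least $e^{\beta k^{d/2}}/N$ for a constant $\beta>0$. There are at most $Ne^{-\beta k^{d/2}}$ possible cards of this kind. We record how many of the remaining cards equal each of them, which has length $o(N)$.

These data determine the deck, so
\[
H(D)\le\frac{N\log N}{(Lk)^d}\,\E\,\Phi(A(\omega))+o(N).
\]
Here $\log N\sim k^dH(\pi)$, and $A(\omega)$ converges in law to the union of the dyadic cubes that meet $E_{u'}$. As $\zeta\to0$, this union lies in $E_u$ with probability tending to $1$. This proves Property 1.

\subsection{Proof of Property 2}

We show that a deck is unlikely to contain all cards of a given pattern by accident. Fix $u<t$. We only use the cards at positions in the grid $\Gamma=s\Z^d\cap[0,Lk]^d$. For a figure $A$, write $A_\Gamma=kA\cap\Gamma$. The cost of a set $P\subset\Gamma$, and of a family $\cP$ of such sets, is
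\[
c(P)=\frac{\iota(\overline P)}{\log N}-1,\qquad c(\cP)=\sum_{P\in\cP}c(P).
\]
By \eqref{eq:vol}, $c(A_\Gamma)=f(A)+o(1)$ for a fixed figure $A\subset[0,L]^d$ and typical $\omega$.

A \emph{placement} of $X\subset\Gamma$ is a map $\tau:X\to\Z^d$ such that the card of $\omega$ at each $x\in X$ equals the card of $\sigma$ at $x+\tau(x)$. Its \emph{parts} are the level sets of $\tau$. The number of ways to choose $X$ and a partition of it is at most $(|\Gamma|+1)^{|\Gamma|}=N^{o(1)}$.

\begin{lemma}
\label{lem:disjoint}
Let $\omega$ be typical. In any placement, the images $\overline P+\tau(P)$ of the parts are pairwise disjoint. If $\omega_v=\sigma_{v+\tau_0}$ for all $v$ in one class of $\Lambda$, then the images with $\tau(P)\ne\tau_0$ are also disjoint from $\Lambda+\tau_0$.
\end{lemma}
\begin{proof}
Consider two cards placed with translations $\tau\ne\tau'$. If their intersection in the lattice contained a segment $I$, then $\omega$ would agree on $I-\tau$ and $I-\tau'$, contrary to (T2). So the intersection is a box with all sides shorter than $s$, and it lies in a removed corner. The same argument applies to a card and $\Lambda+\tau_0$, since (T2) holds within each class.
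\end{proof}

Each part has at most $N$ possible translations. Thus, for typical $\omega$,
\begin{equation}
\label{eq:first}
\P(\text{there is a placement with parts }\cP)\le\prod_{P\in\cP}Ne^{-\iota(\overline P)}=N^{-c(\cP)}.
\end{equation}
Next we compare $c(\cP)$ with $\Phi$. Say that a partition \emph{breaks} a cube $T$ if no part contains more than $90\%$ of $T_\Gamma$.

\begin{lemma}
\label{lem:cube}
For each $\zeta>0$ there is $\kappa=\kappa(\zeta)>0$ with the following property. Let $\omega$ be typical, and let $T\subset E_u(\omega)$ be a cube of side $\zeta$. Every partition $\cP$ of $T_\Gamma$ has $c(\cP)\ge c(T_\Gamma)-o(1)$. If $\cP$ breaks $T$, then $c(\cP)\ge c(T_\Gamma)+\kappa-o(1)$.
\end{lemma}
\begin{proof}
Since $u<t$ and the corners have $O(s^d)$ vertices, each $x\in T_\Gamma$ has $c(\{x\})=\Omega(k^{-d/2})$. We may therefore assume that there are $O(k^{d/2})$ parts. Those with fewer than $s^d$ points then contain only $O(k^{d/2}s^d)=o(|T_\Gamma|)$ points in total.

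Let $P$ be a part with $p^d\ge s^d$ points, and let $x\in P$. Tile $\Z^d$ by cubes of side $s$ aligned with $\Gamma$. Each card with its corners removed contains a block of $(\lfloor k/s\rfloor-2)^d$ of these cubes. By the Brunn--Minkowski inequality, $\overline P$ contains at least $(p+k/s-4)^d$ of them, and at most $(k/s+1)^d$ of them meet $x+Q_k$. Using (T1) and $c(\{x\})>0$, we get
\[
c(P)\ge(1-o(1))\big((1+ps/k)^d-1\big)=(1-o(1))\,g\big(|P|/|T_\Gamma|\big),
\]
where $g(\lambda)=(1+\zeta\lambda^{1/d})^d-1$. For $d\ge2$ the ratio $g(\lambda)/\lambda$ is strictly decreasing, and $c(T_\Gamma)=g(1)+o(1)$. Summing over the parts gives both claims, with $\kappa=g(0.9)/0.9-g(1)$.
\end{proof}

\begin{lemma}
\label{lem:round}
Fix a figure $A$. Let $\omega$ be typical with $A\subset E_u(\omega)$, and let $\cP$ be a partition of $A_\Gamma$ that breaks $J\ge0$ cubes of side $\zeta$ in $A$ with disjoint footprints. Then $A$ has a splitting $(A_i)$ such that each part of $\cP$ lies in some $(A_i)_\Gamma$ and
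\[
c(\cP)\ge\sum_if(A_i)+J\kappa(\zeta)-o(1).
\]
\end{lemma}
\begin{proof}
Merge all parts that meet $T_\Gamma$, for a cube $T\subset A$. Suppose that the trace $\cP|_T$ has $m$ parts. If a vertex $v$ lies in $j\ge1$ of the sets $\overline P$ with $P\in\cP|_T$, then its surprisal is now counted at least $j-1$ fewer times. The number of parts drops by $m-1$. So the cost drops by at least $c(\cP|_T)-c(T_\Gamma)$. If we do this for several cubes with disjoint footprints at once, these bounds add up, because they concern different vertices and the number of parts drops by at most the sum of the numbers $m-1$.

Do this first for the $J$ broken cubes. Then write $A$ as a union of dyadic cubes and do it for each of them in turn. By Lemma \ref{lem:cube}, the cost drops by at least $J\kappa-o(1)$ in total. The resulting parts have the form $(A_i)_\Gamma$ for boundedly many figures $A_i$ with union $A$. Merging those that intersect gives the splitting.
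\end{proof}

We now prove the lower bound, together with a variant needed in Section \ref{sec:converse}. Let
\[
\Phi_\nu(A)=\min_{\text{splittings}}\Big(\sum_if(A_i)-\frac1\nu|A_1+Q|\Big),
\]
where any part may serve as $A_1$, and $\Phi_\nu(\emptyset)=0$.

\begin{lemma}
\label{lem:lower}
Let $\mathbf A$ be the union of the dyadic cubes of side $\zeta$ contained in $E_u\cap[0,L]^d$. Let $Y$ be the coloring of one class of the lattice. Then
\[
\liminf\frac{H(D)}{NH(\pi)}\ge\frac{\E\,\Phi(\mathbf A)}{(L+1)^d},\qquad
\liminf\frac{H(D\mid Y)}{NH(\pi)}\ge\frac{\E\,\Phi_\nu(\mathbf A)}{(L+1)^d}.
\]
\end{lemma}
\begin{proof}
Let $G$ be the pattern in a window $\Lambda+\tau_0$. For a typical $\omega$, let $A$ be the union of the dyadic cubes of side $\zeta$ contained in $E_u(\omega)$. Let $\mathcal D_\omega$ be the event that every card of $\omega$ appears in the deck. On this event $A_\Gamma$ has a placement, so \eqref{eq:first} and Lemma \ref{lem:round} give
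\[
\P(\mathcal D_\omega)\le N^{-\Phi(A)+o(1)}.
\]
On the other hand, $\mathcal D_\omega$ is certain given $G=\omega$. The relative entropy of the law of $D$ given $G=\omega$, with respect to the law of $D$, is thus at least $-\log\P(\mathcal D_\omega)$. Averaging over $\omega$, we find
\[
I(G;D)\ge\big(\E\,\Phi(\mathbf A)-o(1)\big)\log N .
\]
The lattice contains $(1+o(1))N/((L+1)k)^d$ disjoint windows. Their patterns are independent, so $H(D)\ge\sum_GI(G;D)$. This proves the first bound.

For the second, let $Y_G$ be the restriction of $Y$ to the window. By independence,
\[
H(D\mid Y)\ge\sum_G\big(H(G\mid Y_G)-H(G\mid D,Y_G)\big)=\sum_GI(G;D\mid Y_G).
\]
Condition on $Y_G$ agreeing with $\omega$. By Lemma \ref{lem:disjoint}, each part $P$ with $\tau(P)\ne\tau_0$ still contributes a factor $N^{-c(P)}$ to \eqref{eq:first}. A part with $\tau(P)=\tau_0$ contributes at most $N^{-c(P)+|P/k+Q|/\nu+o(1)}$, since only one class has been revealed. By Lemma \ref{lem:round}, the conditional probability of $\mathcal D_\omega$ is at most $N^{-\Phi_\nu(A)+o(1)}$, and we conclude as before.
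\end{proof}

As $\zeta\to0$, $\E\,\Phi(\mathbf A)$ increases to $a_L(u)$. This proves Property 2.

\section{Proof of Impossibility for $d\ge2$}
\label{sec:converse}

Write $A^\eta=A+[-\eta,\eta]^d$ for the \emph{thickening} of a set, where $\eta\le1$ is always a dyadic rational. The rest of the paper relies on two facts. Thickening turns nearly rigid figures into unions of few rigid ones, and thickening all of $E_t$ is dominated by a small increase in $t$.

\subsection{Preliminaries}

Let $Y$ be a centered continuous Gaussian field, and let $\Psi$ be the standard normal distribution function.

\begin{lemma}[Positive Association \cite{Pitt}]
\label{lem:fkg}
If $Y$ has nonnegative covariances, then any two increasing events are positively correlated, and so are any two decreasing events.
\end{lemma}

\begin{lemma}[Gaussian Isoperimetry \cite{Bor}]
\label{lem:iso}
Let $\chi\ge0$ be continuous with $\mathrm{Var}\,Y(x)\le\chi(x)^2$ for all $x$. For every increasing event $\mathcal E$ and $u\ge0$,
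\[
\P(Y+u\chi\in\mathcal E)\ge\Psi\big(\Psi^{-1}(\P(Y\in\mathcal E))+u\big).
\]
\end{lemma}

This form follows from Borell's inequality because every function in the Cameron--Martin unit ball is bounded in absolute value by $\chi$. For a cube $S$, let $S^+=S+[-1,1]^d$ and
\[
Y_S(x)=W((x+Q)\cap S),\qquad\chi_S(x)=|(x+Q)\cap S^+|.
\]
Then $\chi_S(x)=1$ whenever $x+Q$ meets $S$, so both lemmas apply to $Y_S$ and $\chi_S$.

\subsection{Thickening}

The \emph{deficiency} of a figure is $\Delta(A)=f(A)-\Phi(A)\ge0$.

\begin{lemma}
\label{lem:thick}
Let $\gamma=(\eta/2)^d$. Every splitting $A_1,\dots,A_m$ of a figure $A$ satisfies
\[
\sum_if(A_i^\eta)-f(A^\eta)\ge\gamma(m-1)-2\Delta(A).
\]
Consequently, $A^\eta$ splits into at most $1+2\Delta(A)/\gamma$ rigid figures. In particular, $A^\eta$ is rigid if $A$ is.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. Write $F_i=A_i+Q$ and $F=A+Q$.

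Suppose that some $F_i$ is disjoint from the others. Deleting $A_i$ lowers the deficiency by at least $1$ and raises the left side by at most $1$. The claim follows by induction, as $\gamma\le1$.

Suppose that $y+Q\subset F_i^{\eta/2}$ for some $y\in A_j$ with $j\ne i$. Then $F_i^\eta\cap F_j^\eta$ contains $(y+Q)^{\eta/2}$, which has volume at least $1+\gamma$. Merging $A_i$ and $A_j$ lowers the left side by at least $\gamma$, and the claim again follows by induction.

Otherwise, for each $i$ there is $y\in A\setminus A_i$ such that $y+Q$ meets $F_i$ and is not contained in $F_i^{\eta/2}$. Take $z\in y+Q$ at distance exactly $\eta/2$ from $F_i$. The open cube of radius $\eta/2$ around $z$ lies in $F_i^\eta\setminus F_i$, and volume at least $\gamma$ of it lies in $y+Q\subset F$. Hence
\[
|F^\eta|-|F|\le\sum_i|F_i^\eta\setminus F|\le\sum_i\big(|F_i^\eta|-|F_i|-\gamma\big).
\]
The left side of the claim is then at least $\sum_if(A_i)-f(A)+\gamma m\ge\gamma m-\Delta(A)$.

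Finally, an optimal splitting of $A^\eta$ has the form $(A_i^\eta)$ for a splitting $(A_i)$ of $A$, and for it the left side is at most $0$.
\end{proof}

For an open set $U$, let $\Theta_R(U)$ be the union of the footprints of the rigid figures in $U$ with diameter greater than $R$. A rigid figure in $U$ can be thickened slightly and moved by a small dyadic vector without leaving $U$. So $\Theta_R$ commutes with all translations, and $\theta_R(t):=\P(x\in\Theta_R(E_t))$ does not depend on $x$. It decreases to $\theta(t)$ as $R\to\infty$.

A \emph{monotone property} $\cA$ of a set is one of the form ``contains some member of a given family of figures''.

\begin{lemma}
\label{lem:dom}
Let $t\in\R$ and $\delta>0$. If $\eta$ is small enough, then $\P(E_t^\eta\in\cA)\le\P(E_{t+\delta}\in\cA)$ for every monotone property $\cA$.
\end{lemma}
\begin{proof}
We may assume that the family of figures is finite. Let $S_1,\dots,S_J$ be the unit lattice cubes within distance $1$ of these figures. We trade thickening for an increase in level, one cube at a time. Let $u=7^{-d}\delta$ and $\chi_j=\chi_{S_j^{++}}$, and put $h_j=t+u\sum_{i\le j}\chi_i$. The functions $h_j$ are uniformly Lipschitz and take values in $[t,t+\delta]$. For an open set $U$, put
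\[
T_jU=U\cup\bigcup_{i>j}\big((U\cap S_i)+(-\eta,\eta)^d\big).
\]
The set $T_j\{Z+h_j>0\}$ agrees with $E_t^\eta$ on the figures when $j=0$, and lies in $E_{t+\delta}$ when $j=J$. So it is enough to show that $\P(\mathcal B)\le\P(\mathcal E_u)$ for each $j$, where
\[
\mathcal B=\big\{T_{j-1}\{Z+h_{j-1}>0\}\in\cA\big\},\qquad
\mathcal E_w=\big\{T_j\{Z+h_{j-1}+w\chi_j>0\}\in\cA\big\}.
\]

Condition on the noise outside $S_j^{++}$. These events are then increasing in the field $Y_{S_j^{++}}$, which equals $Z$ on $S_j^+$. Let $b$ and $a$ be the conditional probabilities of $\mathcal B$ and $\mathcal E_{u/2}$. Note that $\mathcal B$ implies $\mathcal E_{u/2}$ on each of the following events:
\begin{enumerate}
\item[(i)] $Z>-t$ throughout $S_j^+$;
\item[(ii)] $Z<-t-\delta$ throughout $S_j$;
\item[(iii)] within $S_j^+$, the function $Z+h_{j-1}$ varies by less than $u/2$ over distance $\eta$.
\end{enumerate}
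Event (i) is increasing and event (ii) is decreasing, and both have probability at least some $p=p(t,\delta)>0$. Event (iii) has probability at least $1-\beta$, where $\beta\to0$ as $\eta\to0$. Lemma \ref{lem:fkg} gives $a\ge pb$ and $1-b\ge p(1-a)$. Thus
\[
b\le\min\{a/p,\ a+\beta,\ 1-p(1-a)\}.
\]
By Lemma \ref{lem:iso}, the conditional probability of $\mathcal E_u$ is at least $\psi(a):=\Psi(\Psi^{-1}(a)+u/2)$. We have $\psi(a)\ge a/p$ for $a$ near $0$, and $\psi(a)\ge1-p(1-a)$ for $a$ near $1$. On the remaining compact range, $\psi(a)\ge a+\beta$ once $\eta$ is small. So $b\le\psi(a)$ in all cases.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

Choose $\eta$ by Lemma \ref{lem:dom} with $\delta=t'-t$. Let $Y_1,\dots,Y_\nu$ be the colorings of the classes. The colors are independent, so
\[
\sum_vI(\sigma_v;D)\le\sum_{j=1}^\nu I(Y_j;D)=\sum_{j=1}^\nu\big(H(D)-H(D\mid Y_j)\big).
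\]
Take $\mathbf A$ as in Lemma \ref{lem:lower}, and let $(A_i)$ be a splitting that attains $\Phi_\nu(\mathbf A)$. Then
\[
\nu\big(\Phi(\mathbf A)-\Phi_\nu(\mathbf A)\big)\le|A_1+Q|,\qquad
\Delta(A_1)\le\sum_if(A_i)-\Phi(\mathbf A)\le\frac{(L+1)^d}\nu,
\]
where the last step uses $\Phi_\nu\le\Phi$. By Lemma \ref{lem:thick}, $A_1^\eta$ splits into at most $1+2(L+1)^d/(\gamma\nu)$ rigid figures. Each has a footprint that lies in $\Theta_R(E_t^\eta)$ or has volume at most $(R+1)^d$. Combining Theorem \ref{thm:entropy} with Lemmas \ref{lem:lower} and \ref{lem:dom}, we obtain
\[
\limsup\frac{\sum_vI(\sigma_v;D)}{NH(\pi)}\le\nu\bigg(\phi(t)-\frac{\E\,\Phi(\mathbf A)}{(L+1)^d}\bigg)+\theta_R(t')+(R+1)^d\bigg(\frac1{(L+1)^d}+\frac2{\gamma\nu}\bigg).
\]
Let $\zeta\to0$, $u\uparrow t$, $L\to\infty$, $\nu\to\infty$ and $R\to\infty$, in this order. The right side tends to $\theta(t')$. \qed

\section{Proof of Rigidity Percolation for $d=2$}
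\label{sec:perc}

The condition $\theta(t)>0$ only gives rigid figures at some random sequence of scales. To assemble the lattice, we need one rigid figure in each large square, of nearly the full density $\theta(t)$. Write $B_R=[-R,R]^2$. Cut a square into $M$ equal horizontal strips, and also into $M$ equal vertical strips. An \emph{$M$-net} of the square consists of one path crossing each strip the long way. We call these paths \emph{lines}.

Call a level $t$ \emph{active} if, for infinitely many $L\in\{2,4,8,\dots\}$,
\begin{equation}
\label{eq:active}
\P\big(E_t\cap B_{3L}\text{ contains a rigid figure with diameter in }[L,2L]\big)\ge(\log L)^{-2}.
\end{equation}
By the Borel--Cantelli lemma, $t$ is active whenever $\theta(t)>0$.

\begin{proposition}
\label{prop:perc}
Let $t$ be active and $t'>t$. Then $\theta(t')>0$. Moreover, there is $\eta\le1/32$ such that for all $\epsilon>0$ and $M\ge1$, with probability tending to $1$ as $R\to\infty$, some rigid figure $A$ has the following three properties.
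\begin{enumerate}
\item $A^{2\eta}\subset E_{t'}\cap B_{2R}$.
\item $A+Q$ contains an $M$-net of $B_R$.
\item $A+Q$ covers a fraction at least $\theta(t)-\epsilon$ of $B_{R/2}$.
\end{enumerate}
\end{proposition}

\subsection{Preliminaries}

\begin{lemma}[Crossing Theorem {\cite[Theorem 1]{KT}}]
\label{lem:rsw}
For each $\rho\ge1$ there is an increasing homeomorphism $\psi_\rho$ of $[0,1]$ with the following property. Consider a positively associated bond percolation that is invariant under the symmetries of $\Z^2$. If $[-m,m]\times[-\rho m,\rho m]$ is crossed from left to right with probability $p$, then $[-\rho m,\rho m]\times[-m,m]$ is crossed from left to right with probability at least $\psi_\rho(p)$.
\end{lemma}

\begin{lemma}[Influence Inequality {\cite[Theorem 2]{Kel}}]
\label{lem:keller}
Let a Borel subset of $[0,1]^J$ have measure $g$, and let $\mu_j$ be its conditional probability given all coordinates except the $j$th. Then $\max_j\E\,\Ent(\mu_j)\ge c_0\,g(1-g)(\log J)/J$, where $\Ent$ is the binary entropy and $c_0>0$ is universal.
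\end{lemma}

We also use the following standard consequences of the Peierls contour argument \cite{Gri}. The argument applies under finite-range dependence because any $m$ given sites are all bad with probability at most $\delta^{\Omega(m)}$.

\begin{lemma}[Peierls Estimates]
\label{lem:peierls}
Fix $\epsilon>0$ and a range of dependence. There is $\delta>0$ such that the following holds if each site of a large square in $\Z^2$ is good with probability at least $1-\delta$. With high probability, the largest connected set of good sites crosses any given macroscopic rectangle and contains a fraction at least $1-\epsilon$ of its sites. Each site, even on the boundary, belongs to this set with probability at least $1/2$. The probability that a site is joined to distance $J$ by good sites but does not belong to this set is $o_J(1)+o(1)$.
\end{lemma}

On the torus $(\R/\ell\Z)^2$, with $\ell$ an integer, we define $Z$ and $E_t$ from white noise in the same way.

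\begin{lemma}
\label{lem:sharp}
For each $\delta>0$ there is $\beta>0$ such that the following holds for large $\ell$. Let $\cA$ be a monotone property on the torus that is invariant under integer translations, and let $g(t)=\P(E_t\in\cA)$. If $g(t)\ge e^{-\beta\sqrt{\log\ell}}$, then $g(t+\delta)\ge1-e^{-\beta\sqrt{\log\ell}}$.
\end{lemma}
\begin{proof}
Write $Z=\sum_jY_{S_j}$, summing over the $J=\ell^2$ unit squares. Let $\mu_j$ be the conditional probability of $E_t\in\cA$ given all terms but the $j$th. By the Cameron--Martin theorem, the probability that $\{Z+t+\sum_ju_j\chi_{S_j}>0\}\in\cA$ is a smooth function of $(u_j)$. By Lemma \ref{lem:iso} and Fatou's lemma, its $j$th partial derivative at $0$ is at least $\E\,\mathcal I(\mu_j)$, where $\mathcal I=\Psi'\circ\Psi^{-1}$. Since $\sum_j\chi_{S_j}=9$, we get $9g'\ge\sum_j\E\,\mathcal I(\mu_j)$.

As $\mu\to0$, we have $\mathcal I(\mu)\asymp\mu\sqrt{\log(1/\mu)}$ and $\Ent(\mu)\asymp\mu\log(1/\mu)$, and both functions are symmetric about $1/2$. Hence $\Ent(\mu)\le C\sqrt{\log J}\,\mathcal I(\mu)+CJ^{-2}$. Each $Y_{S_j}$ can be realized as a Borel function of a uniform variable, and all $\mu_j$ have the same law. Lemma \ref{lem:keller} therefore gives
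\[
c_0\,g(1-g)\log J\le9C\sqrt{\log J}\,g'+C/J.
\]
So $\log(g/(1-g))$ grows at rate $\Omega(\sqrt{\log J})$ as long as $g(1-g)\ge1/J$. Integrating proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:perc}}

Fix $t<t_1<t_2<t_3<t'$. Let $\eta\le1/32$ be a power of $1/2$ so small that Lemma \ref{lem:dom} holds with radius $3\eta$ from $t_1$ to $t_2$ and from $t_3$ to $t'$. Let $L\to\infty$ along the sequence in \eqref{eq:active}, and put
\[
K=16/\eta^2,\qquad\ell=L/K,\qquad R_0=L\lceil\log L\rceil^2.
\]
A \emph{thread} is a rigid figure with diameter in $[L,3L]$. It is \emph{short} if its diameter is at most $2L$. A rectangle is \emph{crossed by threads} if it is crossed by a path in the union of the footprints of finitely many threads.

\paragraph{Step 1: threads form a net.}
Work first on the torus of side $20L$. The crossing events below are local enough to have the same probability there as in the plane. By \eqref{eq:active} and Lemma \ref{lem:sharp}, $E_{t_1}$ contains a short thread with high probability. Its footprint is connected, so it crosses one of the $O(K^2)$ rectangles with sides $\ell/2$ and $4\ell$ and corners in $(\ell/2)\Z^2$ the short way. These crossing events are increasing and equally likely. By Lemma \ref{lem:fkg}, each of them has probability tending to $1$.

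In the plane, call an edge of $\eta\Z^2$ open if it lies in $A^\eta+Q$ for some short thread $A\subset E_{t_1}$. This percolation satisfies the assumptions of Lemma \ref{lem:rsw}, and a crossing by $A+Q$ yields an open crossing. So each of our rectangles is crossed the long way by threads of $E_{t_1}^\eta$ with high probability. By Lemma \ref{lem:dom}, the same holds for $E_{t_2}$.

It follows that on the torus, with high probability, every rectangle with sides $\ell$ and $3\ell$ and integer corners is crossed the long way by threads of $E_{t_2}$. This property is invariant, so by Lemma \ref{lem:sharp} it fails for $E_{t_3}$ with probability at most $e^{-\Omega(\sqrt{\log L})}$. Now return to the plane and take a union bound over $O(K^2\log^4L)$ rectangles. With high probability,
\begin{equation}
\label{eq:net}
\text{the footprints of finitely many threads of $E_{t_3}$ contain a net of $B_{2R_0}$ with strips of width $\ell$.}
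\end{equation}
These threads may be taken inside $B_{3R_0}$.

\paragraph{Step 2: a net of threads is rigid after thickening.}
Consider any finite family of threads in $B_{3R_0}$ whose footprints contain such a net. We claim that, for large $L$, some rigid union of thickened threads contains $A^\eta$ for every thread $A$ whose footprint meets $B_{R_0}$.

Let $P_1,\dots,P_m$ be an optimal splitting of the union of all thickened threads, with $m$ as small as possible. The parts are rigid, and $m=O(R_0^2/\eta^2)$. By Lemmas \ref{lem:basic}(c) and \ref{lem:thick}, each thickened thread lies in one part. Let $F_i$ be the union of the footprints of the threads in $P_i$, so that $P_i+Q=F_i^\eta$. Let $m_j$ be the number of sets $F_i$ that meet $B_{R_0+jL}$. We must show that $m_0=1$.

Suppose that $m_j\ge2$ for some $j<R_0/L$, and restrict the net to $S=B_{R_0+(j+1)L}$. If $F_i$ is counted by $m_j$, then it contains a path in $S$ of diameter at least $L/2$. So it meets at least $K/4$ parallel lines. Let $X_i$ be the set of points of $F_i\cap S$ that also lie in another $F_{i'}$. We show that $X_i$ meets at least $K/4$ lines.

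Assume not, and call a line clean if it avoids $X_i$. A line is connected and covered by the closed sets $F_1,\dots,F_m$, so a clean line that meets $F_i$ lies in $F_i$. Some clean line does meet $F_i$. There are clean lines in both directions, and perpendicular lines intersect, so all clean lines lie in $F_i$. But a second set counted by $m_j$ also meets a clean line, and it does so at a point of $X_i$. This is a contradiction.

Thus $X_i$ contains $K/16$ points at mutual distances at least $\ell$. The square of side $2\eta$ around each of them lies in $F_i^\eta\cap F_{i'}^\eta$ for some $i'\ne i$ counted by $m_{j+1}$. A point covered $\mu\ge2$ times contributes $\mu-1\ge\mu/2$ to the overlap. So the footprints of the parts counted by $m_{j+1}$ have overlap at least
\[
\tfrac12\cdot m_j\cdot\tfrac K{16}\cdot4\eta^2=2m_j.
\]
By optimality and \eqref{eq:merge}, this overlap is less than $m_{j+1}$. If $m_0\ge2$, it follows that $m\ge2^{R_0/L}$, which is false for large $L$. This proves the claim.

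\paragraph{Step 3: all large rigid figures attach to the net.}
Call $z\in\Z^2$ good if \eqref{eq:net} holds after translation by $R_0z$. This event has probability tending to $1$ with $L$, and its range of dependence is an absolute constant. Let $\mathcal C$ be a finite connected set of good sites, and collect the threads that they use. For each $z\in\mathcal C$, apply Step 2 to the threads in $R_0z+B_{3R_0}$. The rigid figures obtained for adjacent sites share a thread. Their union is therefore a rigid figure $A_{\mathcal C}\subset E_{t_3}^\eta$, whose footprint contains the $\eta$-thickening of a net of each square $R_0z+B_{R_0}$.

Fix $L$ large. With positive probability the site $0$ lies in an infinite connected set of good sites. Hence some fixed point lies, with positive probability, in $\Theta_R(E_{t_3}^\eta)$ for all $R$. Lemma \ref{lem:dom} gives $\theta(t')>0$.

Now let $R\to\infty$, and let $\mathcal C$ be the largest connected set of good sites with $R_0z\in B_{3R/2}$. By Lemma \ref{lem:peierls}, if $L$ was chosen large enough, then with high probability $A_{\mathcal C}+Q$ contains an $M$-net of $B_R$, and the squares $R_0z+B_{R_0/2}$ with $z\in\mathcal C$ cover all but a fraction $\epsilon/2$ of $B_{R/2}$.

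Choose $L'$ so that a given point lies in the footprint of a rigid figure $A'\subset E_t$ with diameter in $(L,L')$ with probability greater than $\theta(t)-\epsilon/2$. This event has finite range. By the law of large numbers, with high probability finitely many such footprints cover a fraction at least $\theta(t)-\epsilon/2$ of $B_{R/2}$. If $A'+Q$ meets $R_0z+B_{R_0/2}$ for some $z\in\mathcal C$, then it meets $K/4$ parallel lines of the net at $z$. The footprints of $(A')^\eta$ and $A_{\mathcal C}$ then have overlap at least $(K/8)\cdot4\eta^2\ge1$.

By Lemma \ref{lem:basic}(d), we can add all these figures $(A')^\eta$ to $A_{\mathcal C}$. The result is a rigid figure $A$ with Properties 2 and 3 and with $A^{2\eta}\subset E_{t_3}^{3\eta}\cap B_{2R}$. One more application of Lemma \ref{lem:dom} replaces $E_{t_3}^{3\eta}$ by $E_{t'}$. \qed

\section{Proof of Recovery for $d=2$}
\label{sec:alg}

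\begin{proposition}
\label{prop:alg}
Let $d=2$ and assume \eqref{eq:window}. Let $t_0<t$ with $\theta(t_0)>0$, and let $\epsilon>0$. A polynomial-time algorithm computes from the deck a set of vertices $\widehat S$ and a coloring of it, such that the following hold with high probability.
\begin{enumerate}
\item $|\widehat S|\ge(\theta(t_0)-3\epsilon)N$.
\item At most $2\epsilon N$ vertices of $\widehat S$ are colored incorrectly.
\item For each $i$, the set $\widehat S$ has $\pi_i|\widehat S|+o(N)$ vertices whose true color is $i$.
\end{enumerate}
\end{proposition}

\subsection{The Algorithm}

Fix $u\in(t_0,t)$, and take $\eta$ from Proposition \ref{prop:perc} for the levels $t_0<u$. Choose $M$ large in terms of $\eta$ and $\epsilon$, and then a much larger even integer $R$. We use windows with $L=4R$ and $\nu=1$. Put
\[
S=[R,3R]^2,\qquad S_0=[3R/2,5R/2]^2,\qquad h=s\lfloor Rk/s\rfloor .
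\]
Let $\mathcal F$ be a finite family of rigid figures $A$ with $A^{2\eta}\subset[0,4R]^2$ whose footprints contain an $M$-net of $S$ and cover a fraction at least $\theta(t_0)-\epsilon$ of $S_0$. Fix one net for each. By Proposition \ref{prop:perc}, we can choose $R$ and $\mathcal F$ so that, with probability as close to $1$ as we wish, $A^{2\eta}\subset E_u$ for some $A\in\mathcal F$. We include the square $A_\square=[2\eta,4R-2\eta]^2$ in $\mathcal F$.

A \emph{candidate} is a pair $(\omega,A)$ in which $\omega$ is a typical pattern whose cards all appear in the deck, $A\in\mathcal F$, and $A^{2\eta}\subset E_u(\omega)$. It is \emph{linked} to a candidate $(\omega',A')$ in the direction of a unit coordinate vector $e$ if $\omega'_v=\omega_{v+he}$ wherever both sides are defined.

A card \emph{extends to the left} if its first $k-1$ columns are the last $k-1$ columns of some card in the deck. A candidate $(\omega,A_\square)$ is a \emph{left anchor} if none of its cards at positions with $x_1=0$ extends to the left. \emph{Bottom anchors} are defined in the same way.

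The algorithm has three steps.
\begin{enumerate}
\item List all candidates and all links between them.
\item In each connected component of the link graph that has anchors of both kinds, give every candidate a position. Left anchors have first coordinate $0$, bottom anchors have second coordinate $0$, and a link in direction $e$ adds $he$.
\item For each $z\in\Z^2$ such that $hz+\Lambda$ lies in the lattice, pick a candidate $(\omega,A)$ with position $hz$, if there is one. For each vertex $v\in k((A+Q)\cap S_0)$, add $hz+v$ to $\widehat S$ and give it the color $\omega_v$.
\end{enumerate}
There are $r^{O(k^2)}=n^{O(1)}$ patterns, so this takes polynomial time.

\subsection{Every Candidate Has a Location}

A candidate need not occur in the lattice, and a single false link could misplace a large part of the picture. We show that every candidate, true or false, comes mostly from one place.

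\begin{lemma}
\label{lem:global}
With high probability, the following holds for every typical pattern and every placement of a set $X\subset\Gamma$. If the placement has $m$ parts, and $m'$ of their translations have a zero coordinate, then
\[
\sum_P\iota(\overline P)-\iota(\overline X)\le\Big(m-\frac{m'}2+\frac1{10}\Big)\log N .
\]
\end{lemma}
\begin{proof}
Fix $X$, its partition, and the $m'$ distinguished parts; there are $N^{o(1)}$ choices. Fix a coloring of $\overline X$ that violates the inequality. By Lemma \ref{lem:disjoint}, we only need to consider translations with disjoint images. The probability that $\sigma$ matches for some such choice is at most
\[
N^{m-m'}(2n)^{m'}e^{-\sum_P\iota(\overline P)}\le N^{-1/10+o(1)}e^{-\iota(\overline X)}.
\]
The numbers $e^{-\iota(\overline X)}$ sum to at most $1$ over the colorings of $\overline X$.
\end{proof}

We assume this event from now on. By \eqref{eq:vol}, a placement with boundedly many parts satisfies
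\begin{equation}
\label{eq:ov}
\ov(P_1/k+Q,\dots,P_m/k+Q)\le m-m'/2+1/5 .
\end{equation}

\begin{lemma}
\label{lem:loc}
For large $n$, each candidate $(\omega,A)$ can be given a location $\tau_*\in\Z^2$ so that the following hold.
\begin{enumerate}
\item[(a)] $\omega_v=\sigma_{v+\tau_*}$ for all but $\epsilon R^2k^2$ vertices $v\in k((A+Q)\cap S_0)$.
\item[(b)] A link in direction $e$ adds $he$ to the location.
\item[(c)] The location of a left anchor has first coordinate $0$, and that of a bottom anchor has second coordinate $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each distinct card in the deck, fix one position where it occurs in $\sigma$. This defines a placement of $\Gamma$ for every candidate. In this proof, $C$ denotes constants that depend only on $\eta$.

\emph{Few patches are broken.} A \emph{cell} is a square of the grid $(\eta/2)\Z^2$, and a \emph{patch} is a $2\times2$ block of cells that meets $A^\eta$. Patches lie in the rigid figure $A^{2\eta}$. Let $\cP$ be the partition of $(A^{2\eta})_\Gamma$ into the parts of the placement. Lemma \ref{lem:global} gives $c(\cP)\le f(A^{2\eta})+1.1+o(1)$. By Lemma \ref{lem:round} and rigidity, $\cP$ breaks at most $2/\kappa(\eta)$ patches with disjoint footprints. So all points within distance $1$ of a broken patch lie in a union $U$ of $C$ unit lattice squares. Let $A_0$ be the closure of $A\setminus U$. By Lemma \ref{lem:basic}(a), $\Delta(A_0)\le C$.

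\emph{Few parts matter.} The \emph{label} of a cell is the part that contains a majority of its grid points, if there is one. The four cells of an unbroken patch have the same label. Every point of $A_0^\eta$ lies in the interior of an unbroken patch, so the label is constant on each component of $A_0^\eta$. This gives a splitting $A_1,\dots,A_m$ of $A_0$ with distinct labels $P_1,\dots,P_m$, where $m$ is bounded independently of $n$.

Let $y\in A_i$. Cells containing the four points $y+(\pm\eta,\pm\eta)$ each contain a point of $P_i/k$, and the translates of $Q$ by these four points cover $(y+Q)^{\eta/2}$. Hence
\begin{equation}
\label{eq:cover}
(A_i+Q)^{\eta/2}\subset P_i/k+Q .
\end{equation}
By \eqref{eq:ov}, the sets on the left have overlap at most $m+1$. By Lemma \ref{lem:thick} and \eqref{eq:merge}, they have overlap at least $(1+\eta^2/16)(m-1)-C$. So $m\le C$, and the overlap is at most $C$. Each point where two of the footprints $A_i+Q$ meet is the center of a doubly covered square of side $\eta$. Thus all such points lie in $C$ unit squares.

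\emph{One part dominates.} Call these squares, together with $C$ unit squares covering $U+Q$, the \emph{defects}. A connected subset of $A+Q$ that avoids the defects lies in a single $A_i+Q$ and meets no other. Call a line of the net \emph{clean} if it avoids the defects. All but $C$ lines are clean. Since perpendicular lines intersect, all clean lines lie in one footprint $A_*+Q$. Let $P_*$ be its label, and define $\tau_*$ to be the translation of $P_*$.

(a) The set $A+Q$ is connected and reaches the boundary of $S$. Each of its points in $S_0$ is therefore joined to a clean line by a path in $A+Q$ of diameter at most $CR/M$. Such a point lies in $A_*+Q$ unless it is within distance $CR/M$ of a defect. The exceptions lie in $C$ squares of total area at most $CR^2/M^2<\epsilon R^2$. By \eqref{eq:cover}, the other vertices lie in $P_*+Q_k$, where $\omega_v=\sigma_{v+\tau_*}$.

(b) Let $(\omega,A)$ be linked to $(\omega',A')$, say horizontally, and use the coordinates of $\omega$. Take a clean vertical line of the first candidate inside the square $S+he/k$. It meets all clean horizontal lines of the second. This gives $M/3$ points at mutual distances at least $1$. By \eqref{eq:cover}, a square of side $\eta$ around each is covered both by cards of $P_*$ and by cards of $P_*'+he$. The latter are cards of $\omega$ with positions in $\Gamma$ and translation $\tau_*'-he$. If this differed from $\tau_*$, we would have two parts with overlap at least $M\eta^2/3>3$, contrary to \eqref{eq:ov}.

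(c) In a left anchor, the cards with $x_1=0$ occur only on the left side of the lattice, so their translations have first coordinate $0$. Since $R$ is large, the square $A_\square+Q$ has a horizontal band of height $5$ that passes through $S$ and avoids the defects. This band meets a clean line, so it lies in $A_*+Q$. Take three disjoint cards at the height of the band, with positions in $\Gamma$ and $x_1=0$. If $\tau_*$ had a nonzero first coordinate, then these cards would form $j\le3$ parts different from $P_*$. Together with $P_*$ they would have overlap at least $3(1-2\eta)>2.8$, while \eqref{eq:ov} allows at most $1+j/2+1/5\le2.7$. Bottom anchors are treated in the same way.
\end{proof}

\subsection{Proof of Proposition \ref{prop:alg}}

By Lemma \ref{lem:loc}(b) and (c), the positions in the second step are well defined and equal the locations. Property 2 then follows from Lemma \ref{lem:loc}(a). For Property 3, cut the lattice into squares of side $s$. With high probability, all but a vanishing fraction of them have color frequencies $\pi+o(1)$. The set $\widehat S$ is a union of $O(N/k^2)$ rectangles of side $O(k)$, so its boundary meets a vanishing fraction of the squares.

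For Property 1, call $z$ good if the true pattern in $hz+\Lambda$ forms a candidate with some $A\in\mathcal F$. The range of dependence is an absolute constant, and the probability is as close to $1$ as we wish. Candidates at adjacent good sites are linked. By Lemma \ref{lem:peierls}, the largest connected set $\mathcal C$ of good sites contains a fraction $1-\epsilon$ of all sites with high probability. If it contains anchors of both kinds, then each of its sites adds at least $(\theta(t_0)-\epsilon-o(1))h^2$ vertices to $\widehat S$, and Property 1 follows. By symmetry, it remains to find a left anchor in $\mathcal C$.

Fix a constant $z_0>|u|$ so large that every card with $Z_\omega>z_0$ has surprisal at least $\log N+k$ on its first $k-1$ columns. Call a site on the left side \emph{special} if its pattern is typical and $Z_\omega>z_0$ throughout. Condition on such a pattern. If one of its cards with $x_1=0$ extends to the left, then the first $k-1$ columns of that card have a copy elsewhere in the lattice. As in Lemma \ref{lem:disjoint}, the copy meets the window only in a corner square of side $s$. So this has probability at most $O(k)\cdot Ne^{-\log N-k+O(s^2)}=o(1)$, and a special site is a left anchor with high probability.

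Fix $J$. The events that a site is special, and that it is joined to distance $J$ by good sites, converge jointly to increasing events of $Z$. The first has a limiting probability $p>0$, and the second has limiting probability at least $1/2$. By Lemma \ref{lem:fkg} and the law of large numbers, with high probability both hold for a fraction at least $p/4$ of the sites on the left side. By Lemma \ref{lem:peierls}, the expected fraction of sites for which both hold but which are not anchors in $\mathcal C$ is $o_J(1)+o(1)$. Since $J$ is arbitrary, Markov's inequality shows that $\mathcal C$ contains a left anchor with high probability. \qed

\subsection{Proof of Theorems \ref{thm:acc} and \ref{thm:threshold}}

\begin{proof}[Proof of Theorem \ref{thm:acc}]
Run the algorithm and give the most likely color to all vertices outside $\widehat S$. By Proposition \ref{prop:alg}, with $\epsilon$ arbitrarily small,
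\begin{equation}
\label{eq:ach}
\liminf\Acc_n\ge\theta(t_0)+(1-\theta(t_0))\pi_{\max}\qquad\text{for every }t_0<t .
\end{equation}
Letting $t_0\uparrow t$ gives the lower bound and the algorithmic claim.

For the upper bound, we show that $\widehat S$ uses up all the information allowed by Theorem \ref{thm:converse}. Choose $t_0$ with $\theta(t_0)\ge\theta(t)-\epsilon$, and take $\widehat S=\emptyset$ if $\theta(t_0)=0$. Let $\mu_v$ be the law of $\sigma_v$ given $D$. Write $\epsilon'$ for quantities that vanish as $n\to\infty$ and then $\epsilon\to0$. By Theorem \ref{thm:converse} and the continuity of $\theta$ at $t$,
\[
\E\sum_v\KL(\mu_v\|\pi)\le(\theta(t)+\epsilon')NH(\pi).
\]
The set $\widehat S$ is a function of $D$. Hence
\[
\E\sum_{v\in\widehat S}\KL(\mu_v\|\pi)=\E\sum_{v\in\widehat S}\log\frac1{\pi_{\sigma_v}}-\E\sum_{v\in\widehat S}H(\mu_v)\ge H(\pi)\,\E|\widehat S|-\epsilon'N,
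\]
where we used Property 3 for the first sum, and Property 2 with the inequalities of Fano and Jensen for the second. Together with Property 1, the two displays give
\[
\E|\widehat S|\le(\theta(t)+\epsilon')N,\qquad\E\sum_{v\notin\widehat S}\KL(\mu_v\|\pi)\le\epsilon'N .
\]
We have $\Acc_n=N^{-1}\E\sum_v\max_i\mu_v(i)$. Bound the terms with $v\in\widehat S$ by $1$, and the others by $\pi_{\max}+\sqrt{\KL(\mu_v\|\pi)/2}$ using Pinsker's inequality. This gives $\Acc_n\le\theta(t)+(1-\theta(t))\pi_{\max}+\epsilon'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
As $t\to-\infty$, the probability that a unit square meets $E_t+Q$ tends to $0$. These events have finite range, so for very negative $t$ all components of $E_t+Q$ are bounded. Rigid figures have connected footprints, so $t_c>-\infty$. As $t\to\infty$, the probability that a unit square lies in $E_t$ tends to $1$. Connected figures are rigid, so $\theta(t)\to1$ by the Peierls argument.

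Let $t>0$. Cut $[0,L]^2$ into dyadic squares so small that each lies in $\{Z>-t\}$ or in $\{Z<t\}$. Then a connected figure in the first set joins the left and right sides, or a connected figure in the second set joins the top and bottom. By symmetry these events are equally likely, so each has probability at least $1/2$. Thus every $t>0$ is active, and Proposition \ref{prop:perc} gives $t_c\le0$.

If $t<t_c$, then $\theta$ vanishes near $t$ and Theorem \ref{thm:acc} applies. If $t>t_c$, then \eqref{eq:ach} gives $\liminf\Acc_n>\pi_{\max}$. Finally, $\theta(t')\le\P(0\in E_{t'}+Q)<1$ for every $t'$. So Theorem \ref{thm:converse} and Fano's inequality give $\limsup\Acc_n<1$.
\end{proof}

\section{Discussion on the Threshold}
\label{sec:disc}

Let $d=2$. Our results also determine what happens outside the window. For $k'<k$, the $k$-deck of a lattice of length $n$ determines the $k'$-deck of a sublattice of length $n-k+k'$. Suppose that $k=o(n)$, and compare with values of $k'$ inside the window using Theorem \ref{thm:threshold} and \eqref{eq:ach}. We find that $\Acc_n\to\pi_{\max}$ if $k-k_*\to-\infty$, and that
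\[
\Acc_n\to1\quad\text{if and only if}\quad k-k_*\to+\infty .
\]
In the latter case $H(D)\sim NH(\pi)$ by Fano's inequality. So in the plane there is no encoding of length $o(N)$ beyond the entropy bound, a possibility raised in \cite{GGJ}. Any obstruction to identifiability there can involve only $o(N)$ vertices.

The contrast with the uniform case is sharp. For uniform $\pi$, cards of length $k_*+1$ already determine the whole lattice with high probability \cite{DPZ}. For non-uniform $\pi$ and any constant $C$, cards of length $k_*+C$ leave a positive fraction of errors.

The level $t=0$ is where half of the cards are rare. Our bound $t_c\le0$ uses only crossings by connected figures. Rigid figures can also bridge gaps, so we expect that $t_c<0$, which would mean that assembly begins strictly below the entropy bound. We have not proved this.

\section{Conclusion and Future Work}
\label{sec:concl}

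We determined the entropy of the deck in the critical window of the non-uniform labeled lattice model for all $d\ge2$. In the plane, we showed that the recoverable fraction of the lattice is given by a rigidity percolation probability, wherever that probability is continuous. Several questions remain.

\begin{enumerate}
\item Is $t_c<0$ for $d=2$? Is $\theta$ continuous, in particular at $t_c$?
\item Does Theorem \ref{thm:acc} hold for $d\ge3$? Sections \ref{sec:perc} and \ref{sec:alg} use the fact that crossing paths in the plane intersect.
\item Can the optimal accuracy be reached in nearly linear time?
\end{enumerate}

\end{document}
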